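# Linear Prediction of Long-Memory Processes by ARMA Models: Exact Asymptotics in the Orders and the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic mean-squared error of the best ARMA($p,q$) predictor of a long-memory series. For a FARIMA process with memory parameter $d$, the relative excess over the Wiener-Kolmogorov error is equivalent to
$$32\sin^2(\pi d)\,\sqrt n\,\exp\Big(-2\pi\sqrt n-\int_0^{|p-q|/\sqrt n}\operatorname{arccot}x\,dx\Big)$$
as $n=\min(p,q)\to\infty$, with no restriction on $|p-q|$. For $p\ge q$ we obtain an equivalent which is also uniform in the horizon. It holds for a class of processes that includes fractional Gaussian noise and allows slowly varying factors. At the worst horizon, the fraction of the predictable variance which is lost has order $\sqrt q\,e^{-\pi\sqrt{2q}}$, and we give the constant.

---

An ARMA process forgets its past exponentially fast, whereas the covariances of a long-memory process are not even summable. ARMA models are nevertheless used to forecast long-memory data, and one would like to know what this costs.

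For pure autoregressions the answer is known. Godet (2007) compared the truncated Wiener-Kolmogorov predictor with the best AR($p$) predictor. Both have an excess error of order $1/p$ for fractional noise, and her bounds at horizon $h$ are informative when $h=o(p)$. The equivalent $d^2/p$ for the AR($p$) predictor is due to Inoue (2002) for FARIMA processes and to Chigansky and Kleptsyna (2025) for fractional Gaussian noise.

Much less is known when a moving-average part is allowed, because the predictors no longer form a linear space. Low orders were studied by Tiao and Tsay (1994), Brodsky and Hurvich (1999) and Basak, Chan and Palma (2001). The closest asymptotic result we know is that of Song (2026). For one-step prediction of fractional noise with a $q$-dimensional linear state, restricted to a finite window of arbitrary length, he places the excess between $ce^{-C\sqrt q}$ and $Ce^{-c\sqrt q}$, with unspecified constants.

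Such rates have been familiar in rational approximation since Newman (1964). Stahl (2003) found the exact constant for uniform approximation of $x^\alpha$. Andersson (1994) and Pekarskii (1995) found exact orders for Markov functions with a boundary singularity. Sharp $L^2$ asymptotics, and the link with extremal Blaschke products, are known when the singularities stay away from the unit circle (Baratchart, Stahl and Wielonsky, 2001; Baratchart, Prokhorov and Saff, 2001). That case corresponds to short memory.

We give an asymptotic equivalent of the prediction error in the three parameters $p$, $q$ and $h$. Section 1 presents the model. Section 2 reduces the problem to an extremal problem on $[0,1]$, and Section 3 states and proves the main theorem. Section 4 deduces the one-step formula and extends it to $p<q$. Section 5 treats long horizons.

## 1 Model

Let $H^2$ be the Hardy space of the disc with real Taylor coefficients, $P_+$ the projection onto it, and $\int_{\mathbb T}$ the mean over the unit circle. Blaschke products are finite and have real coefficients; the constants $\pm1$ are allowed. We consider a stationary process with representations
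$$X_n=\sum_{j\ge0}b_j\varepsilon_{n-j},\qquad \varepsilon_n=\sum_{j\ge0}a_jX_{n-j},\qquad a_0=b_0=1,$$
where $(\varepsilon_n)$ is a white noise of variance $\sigma_\varepsilon^2$. Put $b(z)=\sum b_jz^j$ and $a=1/b$. We fix $0<d<1/2$ and make two assumptions.

**(A1)** $\sum|a_j|<\infty$, and $b_j\sim j^{d-1}L(j)$ with $L$ positive and slowly varying.

**(A2)** There are a Blaschke product $B_0$ and an integrable function $w\ge0$ such that
$$-\int_{\mathbb T}z^{n+1}B_0\,b/\bar b=\int_0^1t^nw(t)\,dt\qquad(n\ge0),\tag{1}$$
with $\log w\in L^3(0,1)$ and $w(t)\to\sin(\pi d)/\pi$ as $t\to1$.

The usual long-memory models satisfy these assumptions.

*Fractional noise.* If $b=(1-z)^{-d}$, then $b/\bar b=e^{-id(\theta-\pi)}$ at $z=e^{i\theta}$, $0<\theta<2\pi$. So (1) holds with $B_0=1$ and $w=\pi^{-1}\sin(\pi d)t^{-d}$.

*FARIMA processes.* A causal invertible ARMA filter preserves (A1) and multiplies $b/\bar b$ by a quotient $B_1/B_2$ of Blaschke products. Then (A2) holds with $B_0B_1B_2$ and $B_1^2w$ in place of $B_0$ and $w$.

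*Slowly varying factors.* Suppose that (A1) holds and that $-a_j=\int_0^1t^{j-1}\alpha(t)\,dt$ for $j\ge1$. Here $\alpha\ge0$, $\log\alpha\in L^3$, and $\alpha(1-y)$ is regularly varying of index $d$ at $0$. Then (1) holds with $B_0=1$ and $w=\alpha/a$. Since $a(1)=0$, Potter's bounds give
$$a(t)=(1-t)\int_0^1\frac{\alpha(t')\,dt'}{(1-t')(1-tt')}\sim\alpha(t)\int_0^\infty\frac{y^{d-1}}{1+y}\,dy=\frac{\pi\alpha(t)}{\sin\pi d},$$
and (A2) follows.

*Fractional Gaussian noise.* The spectral density is $|1-z|^{-2d}$ times a positive function of class $C^{2+2d}$. Hence $(1-z)^db$ is $C^2$ and zero-free on the closed disc, which gives (A1). On the circle, $|b|^2$ equals
$$Q(z)=c\,(z^{-1}-2+z)\big(\mathrm{Li}_{-2d-1}(z)+\mathrm{Li}_{-2d-1}(1/z)\big).$$
This function is analytic off $[0,\infty)$ and has exactly one zero in the slit disc, which is simple and negative (Chigansky and Kleptsyna, 2025, Theorem 3.1 and Lemma 3.3). Let $B_0$ be the square of its Blaschke factor. The standard expansions of the polylogarithm give $|Q|\asymp|z|^{-1}|\log|z||^{-2d-1}$ near $0$ and $b^2/Q\sim(-z)^{-d}$ near $1$. On the cut they give $|\operatorname{Im}Q|=c't^{-1}(1-t)^2|\log t|^{-2d-2}$. Contracting the circle onto $[0,1]$ yields (A2) with $w=B_0b^2|\operatorname{Im}Q|/(\pi|Q|^2)$.

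For a horizon $h\ge1$, put
$$S_h=\sum_{j<h}b_j,\qquad \beta_h(t)=\sum_{j<h}b_jt^{h-1-j},\qquad u_h=\log(2h/d).$$
We call $h$ *admissible* if $\beta_h>0$ on $[0,1]$. The horizon $h=1$ is admissible. So is every horizon if all the $b_j$ are positive, as for fractional noise.

**Lemma 1.1.** *All large $h$ are admissible. For $t=\tanh(u/2)$, $u\ge0$, write*
$$\frac{\beta_h(t)}{2\cosh(u/2)}=S_h\,e^{-(u_h+|u-u_h|)/2}\,r_h(u).$$
*Uniformly over admissible $h$, we have $r_h\asymp1$, and $r_h(u)\to1$ as $|u-u_h|\to\infty$.*

*Proof.* We have $h(1-t)\asymp e^{u_h-u}$, and $hb_h\sim dS_h$ by Karamata's theorem. Only finitely many $b_j$ are negative, so $\sum_{j<h}|b_j|\le CS_h$ when $h$ is large or admissible.

If $h(1-t)\to0$, then $\beta_h(t)\sim S_h$.

Suppose $h(1-t)\to\infty$. In $\beta_h=\sum_ib_{h-1-i}t^i$, the coefficients with $i\le\delta h$ equal $b_h(1+O(\delta)+o(1))$. The other terms contribute $O(hb_ht^{\delta h})=o(b_h/(1-t))$. Hence $\beta_h(t)\sim b_h/(1-t)$. These two equivalents say that $r_h\to1$.

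If $h(1-t)$ is bounded and $h$ is large, the powers $t^i$, $i<h$, are bounded below. Since $S_h\to\infty$, this gives $\beta_h\asymp S_h$. The finitely many remaining admissible $h$ are handled by compactness. ∎

## 2 The ARMA Model Fitting Approach

### 2.1 Rationale

Let $\mathsf L$ be the lag operator. Let $\Phi$ and $\Theta$ be real polynomials of degrees at most $p$ and $q$, equal to $1$ at the origin. We always assume that $\Theta$ has no zero in the closed disc. Forecasting with the corresponding ARMA model leaves the error $\Phi(\mathsf L)\Theta(\mathsf L)^{-1}X_{n+1}$. The infimum of its variance is $\sigma_\varepsilon^2(1+E_{p,q})$, where
$$E_{p,q}=\inf_{\Phi,\Theta}\|b\,\Phi/\Theta-1\|^2 .$$
For fixed $\Theta$, the best $\Phi$ is a Yule-Walker polynomial of $\Theta(\mathsf L)^{-1}X$. Requiring the model to be causal therefore does not change $E_{p,q}$.

For $p\ge q$, we predict $X_{n+h}$ by $P(\mathsf L)\Theta(\mathsf L)^{-1}X_n$, where $\deg P<p$ and both polynomials may depend on $h$. The infimum of the mean-squared error is $\sigma_\varepsilon^2\big(\sum_{j<h}b_j^2+E_{p,q}(h)\big)$, where
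$$E_{p,q}(h)=\inf_{P,\Theta}\|g_h-bP/\Theta\|^2,\qquad g_h=\sum_{j\ge0}b_{h+j}z^j .$$
Taking $\Phi=\Theta-zP$ shows that $E_{p,q}(1)=E_{p,q}$. The case $q=0$ is the projection onto the last $p$ observations. The case $p=q$ covers exactly the stable recursions $Z_n=MZ_{n-1}+vX_n$ in $\mathbb R^q$ with a linear output.

### 2.2 Mean-Squared Error

Let $\eta$ be a real measure on $[0,1)$ whose total variation has square-summable moments. Put
$$\mathcal C\eta(z)=\int\frac{d\eta(t)}{1-tz},\qquad\|\eta\|^2=\|\mathcal C\eta\|^2=\iint\frac{d\eta(t)\,d\eta(t')}{1-tt'} .$$
Then $\langle v,\mathcal C\eta\rangle=\int v\,d\eta$ for $v\in H^2$. Consequently, for a Blaschke product $B$,
$$\mathcal C(B\eta)=P_+(\bar B\,\mathcal C\eta),\qquad\|B\eta\|\le\|\eta\|.\tag{2}$$
From now on $h$ is admissible, and
$$m=p-q\ge0,\qquad n_0=\deg B_0,\qquad \nu=t^m\beta_h(t)w(t)\,dt .$$

The next proposition extends to rational predictors the use of the phase $b/\bar b$ in Bloomfield, Jewell and Hayashi (1983) and Inoue and Kasahara (2006).

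**Proposition 2.2.1.** *(i) We have $E_{p,q}(h)\ge\inf\|B^2\nu\|^2$, the infimum being over Blaschke products of degree $q$.*

*(ii) There is $\gamma<1$, depending only on the process, with the following property. Let $\deg B\le q-n_0$, and put $y=\mathcal C(B\nu)$ and $\Gamma v=\mathcal C(t^mBvw\,dt)$. Then $\|\Gamma\|\le\gamma$ and*
$$E_{p,q}(h)\le\|y\|^2+(1-\gamma^2)^{-1}\|\Gamma y\|^2 .$$

*Proof.* For a Blaschke product $U=\pm z^n\Theta(1/z)/\Theta(z)$ of degree $n$, we have
$$\mathcal K_U:=H^2\ominus UH^2=\{P/\Theta:\deg P<n\}.$$
Put $\phi=Ub/\bar b$ and $\mathcal Tv=P_+(\phi v)$. We first show that $\ker\mathcal T^*=b\mathcal K_U$.

If $\bar\phi f=\overline{zk}$ with $f,k\in H^2$, then $\bar Uaf=\overline{zak}$ with $af,ak\in H^1$. So $\Theta af$ has its Fourier spectrum in $[0,n-1]$, that is, $af\in\mathcal K_U$. Conversely, if $R\in\mathcal K_U$, then $\bar UR\in\overline{zH^\infty}$, and $\bar\phi bR\in\overline{zH^2}$.

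The distance from $g_h$ to $b\mathcal K_U$ is therefore the norm of the projection of $g_h$ onto the closure of the range of $\mathcal T$. Since $\bar g_h=z^h\bar b-z\beta_h$ on the circle,
$$\langle\mathcal Tv,g_h\rangle=-\int_{\mathbb T}z\phi\beta_hv.\tag{3}$$
By continuity, (1) remains true when $z^n$ and $t^n$ are replaced by any function in $H^2$.

(i) The predictors with denominator $\Theta$ form $\mathcal K_U$, where $U=z^mB$ and $B=z^q\Theta(1/z)/\Theta(z)$. Take $v=B_0Bv_1$ with $\|v_1\|=1$. Then $\|\mathcal Tv\|\le1$, and (3) equals $\int v_1B^2\,d\nu$. Maximising over $v_1$ proves (i).

(ii) Take $U=z^mB_0B$. All elements of $\mathcal K_U$ are allowed predictors. By (1), the Fourier coefficients of $\phi v$ of negative index are, up to sign, the Taylor coefficients of $\Gamma v$. The operator $\Gamma$ is self-adjoint, so
$$\mathcal T^*\mathcal T=\mathrm{Id}-\Gamma^2,\qquad\mathcal T^*g_h=y.$$

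Let $\Gamma_0$ be the operator obtained for $m=0$ and $B=1$, and let $\gamma\le1$ be its norm. By (2), $\|\Gamma\|\le\gamma$. The matrix of $\Gamma_0$ is $(\int t^{i+j}w\,dt)$. Because of the limit in (A2), it is $\sin(\pi d)/\pi$ times the Hilbert matrix plus a compact operator. Its essential norm is thus at most $\sin\pi d<1$.

If $\gamma$ were $1$, some $v\ne0$ would therefore satisfy $P_+(B_0vb/\bar b)=0$. Then $B_0bv\in H^1\cap\overline{zH^1}=\{0\}$, a contradiction. So $\gamma<1$.

The squared distance from $g_h$ to $b\mathcal K_U$ is now
$$\langle(\mathrm{Id}-\Gamma^2)^{-1}y,y\rangle=\|y\|^2+\langle(\mathrm{Id}-\Gamma^2)^{-1}\Gamma y,\Gamma y\rangle .\qquad∎$$

The lower bound involves $B^2\nu$, and the upper bound involves the signed measure $B\nu$. We connect them by rational Gauss quadrature, a device going back to Gonchar and López Lagomasino (1978). Let $\mathcal B_n$ be the set of products $\prod_{j=1}^n(t_j-z)/(1-t_jz)$ with $t_j\in[0,1]$. A factor with $t_j=1$ equals $1$.

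**Lemma 2.2.1.** *There is $B\in\mathcal B_n$ which minimises $\|B^2\nu\|$ over $\mathcal B_n$ and satisfies $\mathcal C(B\nu)=B\,\mathcal C(B^2\nu)$.*

*Proof.* We first show that for each $B\in\mathcal B_n$ there is $B'\in\mathcal B_n$ with
$$\|B'\nu\|\le\|B^2\nu\|.\tag{4}$$
This is trivial if $B=1$. Otherwise write $B=\pm\Pi/\Theta$, with $\Pi=\prod_{j\le k}(z-t_j)$, $\Theta=\prod_{j\le k}(1-t_jz)$ and all $t_j<1$.

Define the positive measure $\nu'$ by letting $\nu'/\Theta^2$ be the $k$-point Gauss quadrature of $\nu/\Theta^2$. Then $\nu-\nu'$ annihilates $\mathcal K_{B^2}$. Hence $\|\nu-\nu'\|=\|\eta\|$, where $\eta=B^2(\nu-\nu')$.

For $0\le z<1$, $\mathcal C\eta(z)$ is the quadrature remainder of $t\mapsto\Pi(t)^2/(1-zt)$. The derivative of order $2k$ of this function is $(2k)!\,\Theta(z)^2(1-zt)^{-2k-1}>0$. So $\mathcal C\eta\ge0$ on $[0,1)$, and
$$\|\eta\|^2=\int\mathcal C\eta\,d\eta\le\int\mathcal C\eta\,B^2\,d\nu\le\|\eta\|\,\|B^2\nu\| .$$
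Let $B'$ have its zeros at the nodes of $\nu'$. Then $\|B'\nu\|=\|B'(\nu-\nu')\|\le\|\eta\|$, which proves (4).

By dominated convergence, $\|B\nu\|$ is continuous in $(t_j)\in[0,1]^n$. Choose a minimiser $B$. By (2) and (4), it also minimises $\|B^2\nu\|$, and $\|B^2\nu\|=\|B\nu\|$. Equality in (2) forces $\bar B\,\mathcal C(B\nu)\in H^2$, which gives the stated identity. ∎

## 3 Rate of Convergence of the Error

### 3.1 Main Result

Put $\ell=\log(4h/d)$ and
$$J(\lambda)=\sup_{s\ge0}\Big\{\int_s^\infty(\lambda-|u-\ell|)_+\,du-2\pi(p-q)\arcsin e^{-s}\Big\}.$$
The function $J$ is convex, vanishes at $0$ and tends to infinity. So there is a unique $\lambda>0$ with $J(\lambda)=2\pi^2q$. Let $s$ attain the supremum for this $\lambda$, with $s=0$ if $p=q$, and put
$$\Lambda=\min(2\lambda,\ \lambda+\ell-s).$$

**Theorem 3.1.1.** *Assume (A1) and (A2). As $q\to\infty$, uniformly in $p\ge q$ and in admissible $h$,*
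$$E_{p,q}(h)\sim\frac{16}{\pi}\sin^2(\pi d)\,S_h^2\,\Lambda\,e^{-\lambda-\ell}.$$

Explicit forms are given in Sections 4 and 5. The rest of this section is the proof. All estimates are uniform in $p$ and $h$.

**Geometry.** Put $D=\frac12(\lambda-|s-\ell|)_+$ and $\tau=\sqrt{e^{2s}-1}$. If $m\ge1$, the maximum is interior, and the first-order condition reads
$$D\tau=\pi m.\tag{5}$$
This also holds if $m=0$. Hence $2\pi m\arcsin e^{-s}=2D\tau\operatorname{arccot}\tau\le2D\le\Lambda$. The integral in $J$ lies between $\Lambda^2/4$ and $\Lambda^2/2$, so $\Lambda\asymp\sqrt q$.

Define
$$T(u)=\tfrac12(\lambda-|u-u_h|),\qquad I=(u_-,u_+)=\{u>s:T(u)>0\}.$$
Since $\ell=u_h+\log2$, we have $|I|=\Lambda+O(1)$ and $D=T_+(s-\log2)$. The equation defining $\lambda$ becomes
$$\pi^2q=\int_IT+D\log2-\pi m\arcsin e^{-s}+O(1).\tag{6}$$
Let $K$ be the set of points of $I$ at distance at least $\Lambda^{7/8}$ from $u_-$, $u_h$ and $u_+$. It consists of at most two intervals, and $|I\setminus K|=O(\Lambda^{7/8})$.

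**Change of variable.** We identify $t$ and $u$ through $t=\tanh(u/2)$, and we also use $x=e^{-u}=(1-t)/(1+t)$. Let
$$G(u)=\log\coth(|u|/2),\qquad\text{so that}\quad G(u)\ge2e^{-|u|},\quad\int_{\mathbb R}G=\frac{\pi^2}2 .$$
Then $t^m=e^{-mG(u)}$, and a Blaschke product with real zeros $u_j$ has modulus $\exp(-\sum_jG(u-u_j))$. Put
$$A=\frac{\sin\pi d}{\pi}S_he^{-(u_h+\lambda)/2},\qquad\vartheta=\log\frac{\pi r_hw}{\sin\pi d},\qquad F=B^2e^{T-mG+\vartheta}\,1_{u>0}.$$
Substitution gives
$$\|B^2\nu\|^2=A^2\mathcal Q(F),\qquad\mathcal Q(F)=\iint\frac{F(u)F(u')}{\cosh((u-u')/2)}\,du\,du'.\tag{7}$$
The theorem asserts that $E_{p,q}(h)\sim8\pi\Lambda A^2$.

The kernel of $\mathcal Q$ is positive definite and has integral $2\pi$. For $F\ge0$,
$$\mathcal Q(F)\asymp\sum_n\Big(\int_n^{n+1}F\Big)^2.\tag{8}$$
By (A2) and Lemma 1.1, the integrals of $|\vartheta|^3$ and $e^\vartheta$ over unit intervals are bounded. Using also $m\le De^s/\pi$, we have
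$$T\ge\tfrac12\Lambda^{7/8},\qquad\vartheta=o(1),\qquad mG=o(1)\qquad\text{on }K.\tag{9}$$

Finally let $\omega(u)=(1-e^{-2(u-s)})^{-1/2}1_{u>s}$. Then
$$\int_s^\infty(\omega-1)=\log2,\qquad G*\omega(u)=\pi\arcsin\min(1,e^{u-s}).\tag{10}$$
The second formula is the classical integral $\int_0^{\pi/2}\log\big|\frac{1+k\sin\theta}{1-k\sin\theta}\big|\frac{d\theta}{\sin\theta}=\pi\arcsin\min(1,k)$.

### 3.2 Lower Bound

Jensen's inequality alone would lose a factor $2$ in the mean of $F$. We recover it by an argument in the manner of Widom (1969).

**Lemma 3.2.1.** *Let $R$ be a real rational function, bounded on $\mathbb R$, with only real zeros. Let $\Psi=\prod(y-\zeta_j)/(y-\bar\zeta_j)$, the product being over the poles of $R$ in the upper half-plane, with multiplicity. If $P_\zeta$ is the Poisson measure of a point $\zeta$ of that half-plane, then*
$$\int R^2\,dP_\zeta\ge\frac2{1+|\Psi(\zeta)|^2}\exp\int\log R^2\,dP_\zeta .$$

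*Proof.* The rational function $f=R\Psi$ has no zero or pole in the upper half-plane. So $|f(\zeta)|^2=\exp\int\log R^2\,dP_\zeta$. In $L^2(P_\zeta)$ we have $\langle f,1\rangle=f(\zeta)$ and, since $R$ is real, $\langle f,\Psi^2\rangle=\overline{f(\zeta)}$. The Gram matrix of $1$ and $\Psi^2$ has largest eigenvalue $1+|\Psi(\zeta)|^2$. Hence $2|f(\zeta)|^2\le(1+|\Psi(\zeta)|^2)\|f\|^2$. ∎

**Proposition 3.2.1.** *Uniformly over Blaschke products $B$ of degree at most $q$ with $\mathcal Q(F)\le9\pi\Lambda$,*
$$\mathcal Q(1_KF)\ge(8\pi-o(1))\Lambda .$$

*Proof.* In the variable $x$, the zeros $x_j$ of $B$ lie in the right half-plane. For $x>0$ we have $\big|\frac{x-x_j}{x+\bar x_j}\big|\ge\big|\frac{x-|x_j|}{x+|x_j|}\big|$. Replacing $x_j$ by $|x_j|$ thus decreases $F$, and we may assume that $B^2=\prod_j\tanh^2((u-u_j)/2)$ with real $u_j$. By (8), the integrals of $F$ over unit intervals are $O(\sqrt\Lambda)$.

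*Step 1: the mean of $\log F$.* By (10),
$$\int_I\omega\log B^2\ge-\pi^2q,\qquad\int_I\omega G\le\pi\arcsin e^{-s},\qquad\int_I\omega T=\int_IT+D\log2+O(1).$$
The $L^{3/2}$ norms of $\omega$ on unit intervals are bounded. Hölder's inequality and (9) therefore give $\int_I\omega|\vartheta|=o(\Lambda)$. With (6), we obtain $\int_I\omega\log F\ge-o(\Lambda)$.

Since $\log F\le\log\Lambda+3(F/\Lambda)^{1/3}$, Hölder's inequality also gives $\int_I(\omega-1_K)\log F\le C\Lambda^{7/8}\log\Lambda$. Thus
$$\int_K\log F\ge-o(\Lambda).\tag{11}$$

*Step 2: the factor 2.* Let $u_0$ be such that $W=[u_0-\Lambda^{7/8},u_0+\Lambda^{7/8}]\subset K$. Put
$$v=u-u_0,\quad y=e^{v/2},\quad y_j=e^{(u_j-u_0)/2},\quad n=\lceil\Lambda^{1/4}\rceil,\quad\theta=\Lambda^{-1/2}.$$
We apply Lemma 3.2.1 at $\zeta=e^{i\theta}$ to
$$R(y)=\Big(\frac{2y}{1+y^2}\Big)^n\prod_j\frac{y^2-y_j^2}{y^2+y_j^2}.$$
Here $R^2=\chi B^2$, with $\chi(v)=\cosh^{-2n}(v/2)$.

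We first check that $\Psi(\zeta)\to0$. The poles $iy_j$ give
$$|\Psi(\zeta)|^2\le\exp\Big(-2\sin\theta\sum_j\operatorname{sech}\frac{u_j-u_0}2\Big).$$
By Jensen's inequality and (9),
$$C\sum_j\operatorname{sech}\frac{u_j-u_0}2\ge-\int_{u_0}^{u_0+1}\log B^2\ge T(u_0)-O(\log\Lambda)\ge\tfrac14\Lambda^{7/8}.$$
Since $\theta\Lambda^{7/8}\to\infty$, we do have $\Psi(\zeta)\to0$.

Let $k$ be the density of $v=2\log|y|$ under $P_\zeta$. It is even, and $k(v)\le Ce^{-|v|/2}$ for $|v|\ge1$. Also $\int k\log\chi=-2n\log(1+\sin\theta)=o(1)$. Put
$$M_1=\int_Wk(u-u_0)F\,du,\qquad M_0=\int_Wk(u-u_0)\log F\,du .$$
We multiply the inequality of the lemma by $e^{T(u_0)}\le e^\Lambda$ and estimate both sides.

We have $\sup_v\chi(v)e^{|v|/2}\to1$ and $e^\Lambda\chi(\Lambda^{7/8})\to0$. By (9), the left side is at most $(1+o(1))M_1+o(1)$.

The function $T$ is affine on $W$. The contribution of $W^c$ to $\int k|\log B^2|$ is at most $Cq\exp(-\Lambda^{7/8}/2)=o(1)$. So the right side is $(2+o(1))e^{M_0}$.

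The minimum of $2e^M-2M$ over $M\in\mathbb R$ is $2$. It follows that $M_1-2M_0\ge2-o(1)$.

The points $u_0$ considered fill a set of measure $\Lambda-o(\Lambda)$, and $F-2\log F>0$. Integrating in $u_0$ gives $\int_K(F-2\log F)\ge(2-o(1))\Lambda$. By (11),
$$\int_KF\ge(2-o(1))\Lambda .$$

*Step 3.* The scalar product of $1_KF$ and $1_I$ for the form $\mathcal Q$ is $(2\pi-o(1))\int_KF$. Moreover $\mathcal Q(1_I)\le2\pi|I|$. The Cauchy-Schwarz inequality ends the proof. ∎

### 3.3 Upper Bound

**Proposition 3.3.1.** *There is $B\in\mathcal B_{q-n_0}$ with $\mathcal Q(F)\le(8\pi+o(1))\Lambda$.*

*Proof.* *Step 1: a density with constant potential.* Put $\xi=e^{-s}$ and
$$\kappa(u)=\frac{\sqrt{1-x^2/\xi^2}}{1-x^2}\,1_{u>s}.$$
We claim that
$$\frac{2D}{\pi^2}\,G*\kappa+mG\ge D\ \text{ on }(0,\infty),\qquad D\int_s^\infty(\kappa-1)=D\log2-\pi m\arcsin\xi.\tag{12}$$
If $m=0$, then $\kappa=\omega$ and this follows from (10).

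Let $m\ge1$. In the variable $x$, $G(u-u')$ is the Green function of the right half-plane. The map $Z=\sqrt{x^2-\xi^2}$ sends this half-plane, slit along $(0,\xi]$, onto the right half-plane. It sends $1$ to $Z_1=\sqrt{1-\xi^2}$. The harmonic measure of the slit seen from $1$ therefore has mass $\frac2\pi\arcsin\xi$, and its density in $u$ is
$$\varpi=\frac2\pi\,\frac{x^2Z_1}{(1-x^2)\sqrt{\xi^2-x^2}} .$$
By (5), $D\kappa=D\omega-\frac{\pi^2}2m\varpi$. This gives the second part of (12).

The function $g=G-G*\varpi$ is the Green function of the slit domain with pole at $1$. It vanishes for $x\le\xi$. For $\xi<x<1$,
$$mg=2m\operatorname{artanh}\frac Z{Z_1}\ge\frac{2D}\pi\,\frac Z\xi\ge\frac{2D}\pi\arctan\frac Z\xi=D-\frac{2D}\pi\arcsin\frac\xi x .$$
With (10), this proves the first part of (12).

*Step 2: the density of the zeros.* Fix $0<\delta<1$ and put
$$\rho=\pi^{-2}\big[D(\kappa-1)+T-\delta\big]_+1_I .$$
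For $v=u-s>0$ we have $1-e^{-2v}\le\kappa\le\omega$. For $v\ge1$ we have $|\kappa-1|+|\kappa'|\le Ce^{-2v}$. On $I$, the negative part of $D(\kappa-1)+T$ is thus at most $(D-T)_+e^{-2v}\le(1+v)e^{-2v}$. Note also that $D=0$ if $s<u_-$. Then (6) and (12) give
$$\int\rho\le q-\delta\Lambda/\pi^2+o(\Lambda).\tag{13}$$

Let $f=(T_+-D)1_{u>s}$. Pointwise, $\pi^2\rho\ge D\kappa+f-\delta-o(1)$. The function $2G/\pi^2$ is an even probability density with exponential tails, and $|f(u)-f(u')|\le1+|u-u'|/2$. Convolution with this density therefore changes $f$ by $O(1)$. It changes $f$ by $o(1)$ on $K$, because $f$ is affine within distance $\Lambda^{7/8}$ of each point of $K$. By (12),
$$2G*\rho+mG\ge\begin{cases}T-\delta-o(1)&\text{on }K,\\ T-O(1)&\text{on }I'=[u_--3,u_+]\cap(0,\infty).\end{cases}\tag{14}$$

*Step 3: discretisation.* Let $N(u)=\int_{-\infty}^u\rho$. Place a zero $u_j$ where $N$ first reaches $j-\frac12$, and put
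$$\Delta(u)=\sum_jG(u-u_j)-G*\rho(u).$$
We claim that
$$\Delta\ge-C\log\Lambda\ \text{ everywhere},\qquad\Delta=-\log|2\cos\pi N|+o(1)\ \text{ on }K.\tag{15}$$

The counting function of the $u_j$ differs from $N$ by at most $1/2$. So for $G_M=\min(G,M)$, integration by parts shows that the sum and the integral differ by at most $M$. Moreover
$$(G-G_M)*\rho\le\|G-G_M\|_3\|\rho\|_{3/2}\le Ce^{-M/3}\Lambda^2 .$$
Taking $M=6\log\Lambda$ proves the first claim.

Now let $u\in K$, $y_0=N(u)$ and $\varphi(y)=G(u-N^{-1}(y))$. Then $\Delta(u)$ is the total error of the midpoint rule for $\varphi$ on the cells $[j-1,j]$, the last of which may be incomplete. Within distance $\sqrt\Lambda$ of $u$, we have $|\rho'|\le1$ and $\rho\sim\rho(u)\ge c\Lambda^{7/8}$. Fix a large integer $n$. There are three kinds of cells.

- The cells not contained in the image of this window contribute $O(G(\sqrt\Lambda-1))=o(1)$, by integration by parts.
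- In the window, $|\varphi''(y)|\le C(y-y_0)^{-2}$, because $|G'(v)|+|G''(v)|\le Cv^{-2}$. Its cells other than the $2n$ nearest to $y_0$ therefore contribute $O(1/n)$.
- On the $2n$ nearest cells, $\varphi(y)=\log(2\rho(u))-\log|y-y_0|+o(1)$. By Stirling's formula and Euler's product for the cosine, they contribute $-\log|2\cos\pi y_0|+O(1/n)+o(1)$.

Letting $q\to\infty$ and then $n\to\infty$ proves (15).

*Step 4: outside $K$.* Add $\lceil C'\log\Lambda\rceil$ zeros at each nonnegative integer within distance $1$ of $I'\setminus K$. There are $o(\Lambda)$ of them, so by (13) the resulting product $B$ belongs to $\mathcal B_{q-n_0}$ for large $q$. If $C'$ is large enough, (14) and (15) give $B^2e^{T-mG}\le1$ on $I'\setminus K$.

On $(0,\infty)\setminus I'$ we have
$$T-mG\le2-\tfrac12\operatorname{dist}(u,I).$$
This is clear for $u>u_+$. It is also clear for $u<u_-$ when $T(u_-)\le2$, since then $u_-<u_h$. In the remaining case, $u_-=s$, $D\ge1$ and $v=s-u\ge3$. By (5),
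$$mG(u)\ge2me^{-u}\ge De^v/2\ge D+1+v,$$
whereas $T(u)\le D+1+v/2$.

Hence $F\le Ce^{\vartheta}e^{-\operatorname{dist}(u,I)/2}$ outside $K$. By (8), $\mathcal Q(1_{K^c}F)=O(\Lambda^{7/8})$.

*Step 5: on $K$.* By (9), (14) and (15),
$$F\le(e^\delta+o(1))(2+2\cos2\pi N)\qquad\text{on }K.$$
Since $N'\ge c\Lambda^{7/8}$ and $|N''|\le1$ there, an integration by parts gives
$$\sup_u\Big|\int_K\operatorname{sech}\frac{u-u'}2\,\cos2\pi N(u')\,du'\Big|\to0 .$$
So $\mathcal Q(1_KF)\le(8\pi e^{2\delta}+o(1))\Lambda$. The triangle inequality for $\mathcal Q^{1/2}$ ends the proof, as $\delta$ is arbitrary. ∎

### 3.4 Proof of Theorem 3.1.1

By Proposition 3.2.1, every Blaschke product of degree $q$ satisfies $\mathcal Q(F)\ge(8\pi-o(1))\Lambda$. Proposition 2.2.1(i) and (7) then give $E_{p,q}(h)\ge(8\pi-o(1))\Lambda A^2$.

For the converse, take $B\in\mathcal B_{q-n_0}$ from Lemma 2.2.1. Write
$$f=\mathcal C(B^2\nu)=f_1+f_2,\qquad f_1=\mathcal C(1_KB^2\nu),$$
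so that $y=\mathcal C(B\nu)=Bf$. We have $\langle f_1,f_2\rangle\ge0$, as both measures are positive. Propositions 3.3.1 and 3.2.1 therefore give
$$\|f\|^2\sim\|f_1\|^2\sim8\pi\Lambda A^2,\qquad\|f_2\|=o(\|f\|).$$
In particular $\|\Gamma(Bf_2)\|=o(\|f\|)$.

Next, $\Gamma(Bf_1)=\mathcal C\big((f_1/\beta_h)B^2\nu\big)$. In the variable $u$,
$$f_1=A\cosh(u/2)\int_K\frac{F(u')\,du'}{\cosh((u-u')/2)},\qquad\beta_h\asymp A\cosh(u/2)\,e^{T(u)} .$$
Since $T(u)+|u-u'|/2\ge T(u')$, it follows from (8) and (9) that
$$0\le\frac{f_1}{\beta_h}\le C\int_KFe^{-T}\le C\Lambda^{3/2}\exp(-\Lambda^{7/8}/2)\to0 .$$
Thus $\|\Gamma y\|=o(\|f\|)$. As $\|y\|=\|f\|$, Proposition 2.2.1(ii) gives $E_{p,q}(h)\le(8\pi+o(1))\Lambda A^2$. ∎

## 4 Next Step Prediction

Put
$$\psi(\tau)=\int_0^\tau\operatorname{arccot}x\,dx=\tfrac12\log(1+\tau^2)+\tau\operatorname{arccot}\tau .$$

### 4.1 The Case $p\ge q$

**Theorem 4.1.1.** *Assume (A1) and (A2). As $q\to\infty$, uniformly in $p\ge q$,*
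$$E_{p,q}\sim32\sin^2(\pi d)\sqrt q\,\exp\Big(-2\pi\sqrt q-\psi\Big(\frac{p-q}{\sqrt q}\Big)\Big).$$
*Moreover $E_{p,q}(h)\sim S_h^2E_{p,q}$, uniformly over admissible $h\le p$.*

*Proof.* By (5), $e^s\ge c(1+m)/\sqrt q$. As $h\le p\le q(1+m)$, we get $(\ell-s)_+=O(\log q)$. Hence $\Lambda=\lambda+\ell-s$ and $2D=\Lambda+O(\log q)$. The equation $J(\lambda)=2\pi^2q$ becomes
$$2\pi^2q=\tfrac12\Lambda^2-\Lambda\tau\operatorname{arccot}\tau+O(\log^2q).$$
Thus $\Lambda=2\pi\sqrt q+\tau\operatorname{arccot}\tau+o(1)$ and
$$\lambda+\ell=\Lambda+s=2\pi\sqrt q+\psi(\tau)+o(1).$$
By (5), $\tau=(1+o(1))m/\sqrt q$. Since $\tau\psi'(\tau)\le1$, we may replace $\tau$ by $m/\sqrt q$ in $\psi$. Theorem 3.1.1 gives both statements. ∎

### 4.2 The Case $p<q$

**Theorem 4.2.1.** *For a FARIMA process, as $n=\min(p,q)\to\infty$,*
$$E_{p,q}\sim32\sin^2(\pi d)\sqrt n\,\exp\Big(-2\pi\sqrt n-\psi\Big(\frac{|p-q|}{\sqrt n}\Big)\Big),$$
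*uniformly in $|p-q|$.*

*Proof.* Adding the same fixed integer to $p$ and $q$ changes the right side by a factor $1+o(1)$. Such a shift can absorb an ARMA factor of $b$, or its inverse. So it suffices to treat fractional noise.

For $e=\pm d$, write $E_{p,q}[e]$ for the error when $b=(1-z)^{-e}$. When $h=1$ we have $\beta_1=1$, and the preceding proofs use (A1) only through $a,b\in H^2$. The function $(1-z)^d$ satisfies (A2) with $B_0=-1$ and $w=\pi^{-1}\sin(\pi d)t^d$. The first formula of Theorem 4.1.1 therefore holds for both signs of $e$.

We now exchange the two orders. We claim that if $0<\delta<1$ and $E_{p,q}[e]<\delta^2$, then for every $k$,
$$E_{q+k,p+k}[-e]^{1/2}\le\frac{1+\delta^{-1}E_{k,k}[-e]^{1/2}}{1-\delta}\,E_{p,q}[e]^{1/2}.\tag{16}$$

Let $R=\Phi/\Theta$ have orders $(p,q)$, put $f=(1-z)^{-e}R$, and suppose that $M=\|f-1\|^2<\delta^2$. With $\varrho=1-M/\delta^2$, the Cauchy-Schwarz inequality gives $|f(\varrho z)-1|\le\delta$ on the closed disc.

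The map $\zeta(z)=(1-\varrho)z/(1-\varrho z)$ sends the closed disc into itself. The coefficient of $z^i$ in $\zeta^j$ is $\binom{i-1}{j-1}(1-\varrho)^j\varrho^{i-j}$. These coefficients sum to $1$ over $i$ and to $1-\varrho$ over $j$. By Schur's test,
$$\|v\circ\zeta\|^2\le(1-\varrho)\|v\|^2\qquad\text{if }v\in H^2,\ v(0)=0 .$$

Let $R_1$ be a filter of orders $(k,k)$ and $f_1=(1-z)^eR_1$. Then $\tilde R(z)=R_1(\zeta(z))/R(\varrho z)$ is an allowed filter of orders $(q+k,p+k)$. Since $1-\zeta=(1-z)/(1-\varrho z)$, we have $(1-z)^e\tilde R=f_1(\zeta(z))/f(\varrho z)$. Hence
$$\|(1-z)^e\tilde R-1\|\le\frac{\sqrt{1-\varrho}\,\|f_1-1\|+\sqrt M}{1-\delta},$$
which proves (16).

For $p<q$, (16) bounds $E_{p,q}[d]$ above in terms of $E_{q-k,p-k}[-d]$ and below in terms of $E_{q+k,p+k}[-d]$. Both are covered by the case already proved, and $E_{k,k}[\pm d]\to0$. We let $p\to\infty$, then $k\to\infty$, and finally $\delta\to0$. ∎

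In the two extreme regimes, Theorem 4.1.1 reads
$$E_{q,q}\sim32\sin^2(\pi d)\sqrt q\,e^{-2\pi\sqrt q},\qquad E_{p,q}\sim\frac{32\sin^2(\pi d)\,q\,e^{-2\pi\sqrt q-1}}{p-q}\quad\text{if }\frac{p-q}{\sqrt q}\to\infty .$$
The process enters only through $\sin^2(\pi d)$; its ARMA factor and its slowly varying factor disappear. The second formula shows that the hyperbolic rate in $p$ of the AR fit persists, and that the moving-average part reduces its constant.

For FARIMA processes, an ARMA($q,q$) model matches the error $d^2/k$ of the best AR($k$) model when
$$2\pi\sqrt q=\log k+\log\log k+\log\frac{16\sin^2(\pi d)}{\pi d^2}+o(1).$$
For a given total $p+q$, an imbalance $|p-q|\sim\tau\sqrt n$ with $\tau$ fixed multiplies the error asymptotically by $\exp\int_0^\tau\arctan x\,dx$.

## 5 The h-Step Predictors

For $h\le p$, Theorem 4.1.1 shows that the horizon multiplies the excess by $S_h^2$. This is the exact counterpart of the factor $h^{2d+\delta}$ in the bound of Godet (2007). We now allow $h$ to be arbitrarily large.

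### 5.1 Predictors with $q$ States

**Theorem 5.1.1.** *Assume (A1) and (A2). Put*
$$\ell_*=\min\big(\log(4h/d),\ \pi\sqrt{2q}\big),\qquad\Lambda=\sqrt{4\pi^2q+2\ell_*^2}.$$
*As $q\to\infty$, uniformly over admissible $h$,*
$$E_{q,q}(h)\sim\frac{4d\sin^2(\pi d)}{\pi}\,\frac{S_h^2}h\,\Lambda\,e^{\ell_*-\Lambda}.$$

*Proof.* Here $s=0$ and $J(\lambda)=\lambda^2-\frac12(\lambda-\ell)_+^2$. If $\ell\ge\pi\sqrt{2q}$, then $\lambda=\ell_*$ and $\Lambda=2\ell_*$. Otherwise $\Lambda=\lambda+\ell$ and $4\pi^2q=\Lambda^2-2\ell^2$. In both cases $\Lambda$ has the stated value and $\lambda=\Lambda-\ell_*$. Apply Theorem 3.1.1. ∎

The exponent thus passes from $2\pi\sqrt q$ to $\pi\sqrt{2q}$ as $\log h$ grows on the scale $\sqrt q$, and then stays constant.

### 5.2 The Worst Horizon

The variance which can be predicted from the infinite past is $\sigma_\varepsilon^2V_h$, where $V_h=\sum_{j\ge h}b_j^2$. The ratio $E_{p,q}(h)/V_h$ is the fraction of it that is lost.

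**Theorem 5.2.1.** *Assume (A1) and (A2). As $q\to\infty$, uniformly in $p\ge q$,*
$$\sup_{h\ \mathrm{admissible}}\frac{E_{p,q}(h)}{V_h}\sim\frac{8(1-2d)\sin^2(\pi d)}{d}\,\sqrt{2q}\,e^{-\pi\sqrt{2q}} .$$

*Proof.* By Theorem 4.1.1, any fixed finite set of horizons contributes $O(\sqrt q\,e^{-2\pi\sqrt q})$, which is negligible. By Karamata's theorem, $S_h^2/(hV_h)\to(1-2d)/d^2$ as $h\to\infty$. In view of Theorem 3.1.1, it remains to study $\Lambda e^{-\lambda}$.

Since $J(\lambda)\le\lambda^2$, we have $\lambda\ge\lambda_0:=\pi\sqrt{2q}$. Hence $\Lambda e^{-\lambda}\le2\lambda e^{-\lambda}\le2\lambda_0e^{-\lambda_0}$.

Now fix $p$ and $q$ and let $h\to\infty$. For each fixed $\lambda'>0$, the choice $s=\ell-\lambda'$ shows that $J(\lambda')\to\lambda'^2$. So $\lambda\to\lambda_0$. The integral of $(\lambda-|u-\ell|)_+$ over $u<s$ is at most $\lambda^2-J(\lambda)$, which tends to $0$. Hence $\Lambda\to2\lambda_0$, and the bound is attained in the limit. ∎

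For an AR($p$) predictor with $p$ fixed, the explained variance is $O(h^{4d-2+\delta})$ for every $\delta>0$, which is $o(V_h)$. The fraction lost then tends to $1$ as $h\to\infty$. With $q$ moving-average coefficients chosen for the horizon, this fraction is root-exponentially small at all admissible horizons. Additional autoregressive terms do not improve its worst value, even in the leading constant.

## References

Andersson, J.-E. (1994). Best rational approximation to Markov functions. *J. Approx. Theory* 76, 219–232.

Baratchart, L., Prokhorov, V. and Saff, E. (2001). Best meromorphic approximation of Markov functions on the unit circle. *Found. Comput. Math.* 1, 385–416.

Baratchart, L., Stahl, H. and Wielonsky, F. (2001). Asymptotic error estimates for $L^2$ best rational approximants to Markov functions. *J. Approx. Theory* 108, 53–96.

Basak, G. K., Chan, N. H. and Palma, W. (2001). The approximation of long-memory processes by an ARMA model. *J. Forecasting* 20, 367–389.

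Bloomfield, P., Jewell, N. P. and Hayashi, E. (1983). Characterizations of completely nondeterministic stochastic processes. *Pacific J. Math.* 107, 307–317.

Brodsky, J. and Hurvich, C. M. (1999). Multi-step forecasting for long-memory processes. *J. Forecasting* 18, 59–75.

Chigansky, P. and Kleptsyna, M. (2025). Asymptotic analysis of the finite predictor for fractional Gaussian noise. arXiv:2504.01562.

Godet, F. (2007). Linear prediction of long-memory processes: asymptotic results on mean-squared errors. arXiv:0705.1927.

Gonchar, A. A. and López Lagomasino, G. (1978). On Markov's theorem for multipoint Padé approximants. *Math. USSR-Sb.* 34, 449–459.

Inoue, A. (2002). Asymptotic behavior for partial autocorrelation functions of fractional ARIMA processes. *Ann. Appl. Probab.* 12, 1471–1491.

Inoue, A. and Kasahara, Y. (2006). Explicit representation of finite predictor coefficients and its applications. *Ann. Statist.* 34, 973–993.

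Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11, 11–14.

Pekarskii, A. A. (1995). Best uniform rational approximations of Markov functions. *Algebra i Analiz* 7(2), 121–132.

Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

Stahl, H. (2003). Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.* 190, 241–306.

Tiao, G. C. and Tsay, R. S. (1994). Some advances in non-linear and adaptive modelling in time-series. *J. Forecasting* 13, 109–131.

Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.* 3, 127–232.
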